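# UNIQUE DETERMINATION OF AN ISOTROPIC ELASTOPLASTIC MATERIAL BY LOAD–DEFLECTION CURVES ON A BOUNDARY PATCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse boundary value problem of three-dimensional small-strain plasticity with linear kinematic hardening and von Mises yield condition is considered. An isotropic, inhomogeneous body with Lipschitz boundary is partly clamped and is loaded proportionally on an arbitrarily small boundary patch. It is proved that the load–deflection curves, known for all traction patterns on the patch and all amplitudes, determine the bulk modulus, the shear modulus, the hardening modulus and the yield stress throughout the body. All four are assumed to be bounded and uniformly positive. The three moduli are assumed to be smooth, while the yield stress need only be measurable. The result holds for the static and for the quasistatic model. The proof extracts an $L^1$ norm from the asymptotes of the curves and recovers the points of the body from this norm.

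**Key words.** elastoplasticity, variational inequality of the second kind, parameter identification, Calderón problem, partial data, equimeasurability, boundary control

## 1. Introduction.

We ask whether the boundary response of an elastoplastic body determines its material. The model is the primal formulation used by De los Reyes et al. [2016]. In their numerical example, a body is clamped on one face, and it is controlled by tractions and observed on another face. Optimal control of such a body presupposes that its material is known. De los Reyes [2017] singles out the estimation of the yield threshold as an inverse problem of particular relevance for variational inequalities (VIs) of the second kind. Such an estimation can succeed only if different materials produce different data.

Let the body $\Omega\subset\mathbb R^3$ with boundary $\Gamma$ be clamped on $\Gamma_D$, loaded on a patch $\Gamma_C$, and free elsewhere. There is no volume force. We write $\mathbb Q$ for the space of trace-free symmetric $3\times3$ matrices, $\varepsilon(u)$ for the symmetric gradient and $e(u)$ for its trace-free part. Displacement and plastic strain belong to

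$$V:=\{u\in H^1(\Omega;\mathbb R^3):u=0\text{ on }\Gamma_D\},\qquad Q:=L^2(\Omega;\mathbb Q).$$

A *material* consists of four functions on $\Omega$: the bulk modulus $\kappa$, the shear modulus $\mu$, the hardening modulus $k$ and the yield stress $\sigma_0$. For $W=(u,p)$ and $Y=(v,q)$ put

$$a(W,Y)=\int_\Omega \kappa\operatorname{div}u\operatorname{div}v+2\mu\,(e(u)-p):(e(v)-q)+k\,p:q\;dx,\qquad j(p)=\int_\Omega\sigma_0|p|\,dx.$$

A traction pattern $g\in L^2(\Gamma_C;\mathbb R^3)$ is applied with amplitude $t\ge0$. In the *static* model, $W=W(t)\in V\times Q$ solves

$$a(W,Y-W)+j(q)-j(p)\ge t\,(g,v-u)_{\Gamma_C}\quad\text{for all }Y\in V\times Q. \tag{1.1}$$

In the *quasistatic* model, $W(0)=0$ and, for almost all $t$,

$$a(W,Y-\dot W)+j(q)-j(\dot p)\ge t\,(g,v-\dot u)_{\Gamma_C}\quad\text{for all }Y\in V\times Q. \tag{1.2}$$

In either case the measurement is the scalar *load–deflection curve*

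$$\delta_g(t):=(g,u(t))_{\Gamma_C},\qquad t\ge 0.$$

Our main result is the following.

**Theorem 1.1.** *Let $\Omega\subset\mathbb R^3$ be a bounded, connected Lipschitz domain. Let $\Gamma_D\subset\Gamma$ be closed and of positive measure, and let $\Gamma_C\subset\Gamma\setminus\Gamma_D$ be nonempty and relatively open. Let $(\kappa,\mu,k,\sigma_0)$ and $(\kappa',\mu',k',\sigma_0')$ be two materials whose entries are measurable, bounded and bounded away from zero. Suppose that the moduli $\kappa,\mu,k,\kappa',\mu',k'$ belong to $C^\infty(\overline\Omega)$. Fix one of the models (1.1) and (1.2). If*

$$\delta_g(t)=\delta'_g(t)\quad\text{for all }g\in L^2(\Gamma_C;\mathbb R^3)\text{ and }t\ge0,$$

*then $\kappa=\kappa'$, $\mu=\mu'$, $k=k'$ and $\sigma_0=\sigma_0'$ almost everywhere in $\Omega$.*

No coefficient has to be known near the boundary, analytic, or close to a constant. The Fichera corner of De los Reyes et al. [2016, Section 8] is an admissible geometry. The proof also gives a controllability statement.

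**Corollary 1.2.** *Let the geometry and one material be as in Theorem 1.1. For every $p_d\in Q$ there are tractions $g_n\in L^2(\Gamma_C;\mathbb R^3)$ whose static plastic strains at $t=1$ converge to $p_d$ in measure.*

Let us compare Theorem 1.1 with earlier work. Identification in plasticity has been studied mainly for the constitutive curve of a homogeneous material, see Hasanov [1995]. Chen et al. [2007] show that indentation tests can fail to separate even such materials in practice. We know of no earlier uniqueness theorem for spatially varying elastoplastic coefficients in three dimensions.

For linear isotropic elasticity with smooth coefficients, the classical theorems of Nakamura and Uhlmann [1994, with the 2003 erratum] and Eskin and Ralston [2002] use data on the whole boundary and require a nearly constant shear modulus. Theorem 1.1 neither uses nor implies a uniqueness theorem for the linear problem. It is the plastic response that reveals the elastic moduli.

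That a nonlinearity can help is known from the method of higher order linearization, see Feizmohammadi and Oksanen [2020], Lassas et al. [2021] and, for partial data, Krupchyk and Uhlmann [2020]. Johansson and Kian [2026] treat quasilinear Lamé systems by linearizing the boundary map. The present constitutive law is exactly linear for small strains and is not differentiable at yield, so we work with large loads instead. Asymptotics in the size of the data have been used for scalar quasilinear equations, for instance by Cârstea and Kar [2021].

The asymptote of $\delta_g$ turns out to encode a weighted $L^1$ norm of the deviatoric strain in a linear *tangent system*. This norm stems from the dissipation $j$. Unlike a quadratic energy, an $L^1$ norm on a space of functions determines the joint distribution of their quotients. This is the equimeasurability principle of Plotkin and Rudin, see Rudin [1976]. Markovic [2003] used it to recover a Riemann surface from its integrable quadratic differentials. We combine it with the idea of Lassas et al. [2020] of representing interior points by their evaluation functionals on boundary data. The main work is to show that the resulting measurable correspondence between two bodies is smooth, conformal, and finally the identity.

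Theorem 1.1 is an identifiability statement for the small-strain model. Each test starts from the undeformed state, and the amplitudes are unbounded. We prove no stability estimate.

Sections 2 and 3 contain the assumptions and the results quoted from the literature. Section 4 computes the asymptote, and Section 5 studies the tangent system. The correspondence between the bodies is constructed in Section 6 and identified in Section 7. Section 8 completes the proofs. Two technical lemmas are proved in the appendices.

**Notation.** We write $(\cdot,\cdot)_D$ for the $L^2$ inner product over $D$, and we omit $D=\Omega$. The dual of $X$ is $X^*$, and $\zeta\odot\eta=\frac12(\zeta\otimes\eta+\eta\otimes\zeta)$. The products "$\cdot$" and "$:$" are extended bilinearly to complex arguments. A prime always refers to the second material.

## 2. Standing assumptions.

**Assumption 2.1 (Geometry).** *The sets $\Omega$, $\Gamma_D$ and $\Gamma_C$ are as in Theorem 1.1.*

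With a material we associate

$$\beta:=\frac{2\mu}{2\mu+k},\qquad \tau:=(1-\beta)\mu=\frac{\mu k}{2\mu+k},\qquad \omega:=\beta\sigma_0. \tag{2.1}$$

The function $\tau$ is the shear modulus at large strains. The proofs need slightly less smoothness than Theorem 1.1 states.

**Assumption 2.2 (Material).** *The functions $\kappa,\mu,k,\sigma_0$ belong to $L^\infty(\Omega)$ and have positive lower bounds. The functions $\kappa$ and $\tau$ extend to positive $C^\infty$ functions on a neighborhood of $\overline\Omega$.*

Set $\mathbb D\varepsilon(v):=\kappa(\operatorname{div}v)I+2\tau e(v)$ and $b(u,v):=(\mathbb D\varepsilon(u),\varepsilon(v))$. By Korn's inequality, $b$ is coercive on $V$. A *solution* in an open set will mean a weak solution of the tangent system $\operatorname{div}\mathbb D\varepsilon(v)=0$, that is,

$$\nabla(\kappa\operatorname{div}v)=-2\operatorname{div}(\tau e(v)). \tag{2.2}$$

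The *frozen system* at $x\in\Omega$ is

$$\tau(x)\Delta P+\big(\kappa(x)+\tfrac13\tau(x)\big)\nabla\operatorname{div}P=0. \tag{2.3}$$

## 3. Known results.

For the forward problems we refer to Han and Reddy [1999].

**Lemma 3.1.** *Problem (1.1) has a unique solution, and (1.2) has a unique solution in $H^1(0,T;V\times Q)$ for every $T>0$. Put $\varrho:=2\mu(e(u)-p)-kp$. The solutions are characterized by $a(W,(v,0))=t(g,v)_{\Gamma_C}$ for all $v\in V$, together with the following pointwise conditions: $|\varrho|\le\sigma_0$, and $p$ (for (1.1)) or $\dot p$ (for (1.2)) lies in the normal cone to the ball $\{|\cdot|\le\sigma_0\}\subset\mathbb Q$ at $\varrho$.*

We use interior elliptic regularity freely. In particular, solutions are smooth, and a family of solutions that is bounded as a set of distributions is locally bounded in every $C^m$. The next result is due to Dehman and Robbiano [1993], see also Alessandrini and Morassi [2001].

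**Theorem 3.2 (Unique continuation).** *A solution in a connected open set that vanishes on a nonempty open subset vanishes identically.*

The following facts are classical, see Reshetnyak [1994].

**Theorem 3.3 (Liouville).** *Let $D\subset\mathbb R^3$ be open and connected.*

*(a) A smooth map on $D$ whose derivative is everywhere a positive multiple of an orthogonal matrix is the restriction of a Möbius transformation.*

*(b) The fields with $e(v)=0$ in $D$ are the conformal Killing fields*

$$v(x)=v_0+Sx+\alpha x+2(d\cdot x)x-|x|^2d,\qquad v_0,d\in\mathbb R^3,\quad \alpha\in\mathbb R,\quad S^\top=-S. \tag{3.1}$$

These fields have degree at most two. Modulo the rigid motions $v_0+Sx$, they form a space of dimension four, whereas $\dim\mathbb Q=5$.

## 4. The asymptote of a load–deflection curve.

Let $X$ be the closure of $L^2(\Gamma_C;\mathbb R^3)$ in $V^*$. It is the annihilator of $V_0:=\{v\in V:v=0\text{ on }\Gamma_C\}$, and it does not depend on the material. For $g\in X$ and $s\in Q$ define $v_g,Gs\in V$ by

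$$b(v_g,v)=\langle g,v\rangle,\qquad b(Gs,v)=(s,e(v))\qquad\text{for all }v\in V.$$

Since $(e(Gs),q)=b(Gq,Gs)$, the operator

$$\mathcal As:=\frac{s}{2(\mu-\tau)}+e(Gs) \tag{4.1}$$

is bounded, symmetric and coercive on $Q$.

We rewrite the forward problems in terms of $s:=\beta\varrho$. The definition of $\varrho$ gives

$$2\mu(e(u)-p)=2\tau e(u)+s,\qquad p=\beta\Big(e(u)-\frac{s}{2(\mu-\tau)}\Big).$$

The equilibrium equation in Lemma 3.1 therefore yields

$$u=t\,v_g-Gs,\qquad p=\beta\,(t\xi-\mathcal As),\qquad\text{where }\xi=e(v_g). \tag{4.2}$$

Put $K:=\{q\in Q:|q|\le\omega\text{ a.e.}\}$. The remaining conditions say that $s(t)\in K$ and that, almost everywhere and for all $q\in K$,

$$(\mathcal As-t\xi):(q-s)\ge0\qquad\text{in the static model,} \tag{4.3a}$$

$$(\mathcal A\dot s-\xi):(q-s)\ge0,\quad s(0)=0\qquad\text{in the quasistatic model.} \tag{4.3b}$$

As $K$ is defined pointwise, these inequalities are equivalent to their integrated versions.

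Problems (4.3) make sense for every $\xi\in Q$. With respect to the inner product $(\mathcal A\cdot,\cdot)$, the first is a projection onto $K$. The second is the gradient flow of a convex functional, which has a unique Lipschitz solution, see Brézis [1973]. In either model we denote the solution by $s_\xi(t)$. Testing the inequalities for two data with each other's solutions gives

$$\|s_{\xi_1}(t)-s_{\xi_2}(t)\|_Q\le Ct\,\|\xi_1-\xi_2\|_Q. \tag{4.4}$$

Finally we introduce

$$F(g):=\int_\Omega\omega\,|e(v_g)|\,dx,\qquad \Psi_\xi(s):=\int_\Omega\big(\omega|\xi|-\xi:s\big)\,dx .$$

The integrand of $\Psi_\xi(s)$ is nonnegative for $s\in K$.

**Proposition 4.1.** *For $g\in L^2(\Gamma_C;\mathbb R^3)$ and $\xi=e(v_g)$, both models satisfy*

$$\delta_g(t)=t\,\langle g,v_g\rangle-F(g)+\Psi_\xi(s_\xi(t)),\qquad \lim_{T\to\infty}\int_T^{T+1}\Psi_\xi(s_\xi(t))\,dt=0. \tag{4.5}$$

*Consequently, two materials with the same load–deflection curves satisfy*

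$$\langle g,v_g\rangle=\langle g,v_g'\rangle\quad\text{and}\quad F(g)=F'(g)\qquad\text{for all }g\in X. \tag{4.6}$$

*Proof.* The identity follows from (4.2) and $\langle g,Gs\rangle=b(v_g,Gs)=(s,\xi)$. Let $\hat s:=\omega\xi/|\xi|$, with $\hat s=0$ where $\xi=0$, so that $\Psi_\xi(s)=(\xi,\hat s-s)$. Choosing $q=\hat s$ in (4.3a) and (4.3b) gives, respectively,

$$t\,\Psi_\xi(s)\le(\mathcal As,\hat s-s),\qquad \Psi_\xi(s)\le-\frac12\frac{d}{dt}\big(\mathcal A(s-\hat s),s-\hat s\big).$$

Since $K$ is bounded, $\Psi_\xi(s_\xi(t))$ is $O(1/t)$ in the first case and integrable over $(0,\infty)$ in the second. This proves (4.5). Thus $\delta_g$ determines $\langle g,v_g\rangle$ and $F(g)$. Both are continuous on $X$, and (4.6) follows. □

## 5. The tangent system.

For $x\in\Omega$ define

$$T_x:X\to\mathbb Q,\quad T_xg:=e(v_g)(x),\qquad E_x:=\{\theta:T_x(\cdot)\;\mid\;\theta\in\mathbb Q\}\subset X^*.$$

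By interior regularity, $x\mapsto T_x$ is smooth in the operator norm.

We begin with a Runge theorem. The duality argument goes back to Lax [1956], and the localized form is in the spirit of Gebauer [2008].

**Lemma 5.1.** *Let $U\subset\Omega$ be open and connected, and suppose that it contains $\Omega\cap B(z,r)$ for some $z\in\Gamma_C$ and $r>0$. Let $B_1,\dots,B_l$ be balls whose closures are disjoint and contained in $U$, and let $w_i\in H^1(B_i;\mathbb R^3)$ be solutions. Then there are $g_n\in L^2(\Gamma_C;\mathbb R^3)$ with*

$$v_{g_n}\to w_i\ \text{ in }H^1(B_i)\text{ for all }i,\qquad \varepsilon(v_{g_n})\to0\ \text{ in }L^2(\Omega\setminus U).$$

*Proof.* Let $\lambda_i\in H^1(B_i;\mathbb R^3)^*$ and a matrix field $M\in L^2(\Omega\setminus U)$ be such that

$$\lambda(v):=\sum_i\lambda_i(v|_{B_i})+(M,\varepsilon(v))_{\Omega\setminus U}$$

vanishes on $v_g$ for all $g\in L^2(\Gamma_C;\mathbb R^3)$. By the Hahn–Banach theorem it suffices to show $\sum_i\lambda_i(w_i)=0$.

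Let $\varphi\in V$ solve $b(\cdot,\varphi)=\lambda$. Then $(g,\varphi)_{\Gamma_C}=\lambda(v_g)=0$ for all $g$, so $\varphi=0$ on $\Gamma_C$. For small $r$, the extension of $\varphi$ by zero is therefore a solution in $B(z,r)$. It vanishes on the open set $B(z,r)\setminus\overline\Omega$, hence in $B(z,r)$ by Theorem 3.2. Moreover, $\varphi$ is a solution in the connected set $U\setminus\bigcup_i\overline B_i$, so it vanishes there as well. Thus $\varphi|_{B_i}\in H^1_0(B_i)$. If $w\in V$ extends the $w_i$ and has compact support in $U$, then

$$\sum_i\lambda_i(w_i)=b(w,\varphi)=\sum_i(\mathbb D\varepsilon(w_i),\varepsilon(\varphi))_{B_i}=0.\qquad\square$$

Part (a) of the next lemma is a version of a theorem of Bers [1955].

**Lemma 5.2.**

*(a) If $P$ is a homogeneous polynomial of degree $m\ge1$ solving the frozen system at $x$, there is $g\in X$ with $v_g(x+h)=P(h)+O(|h|^{m+1})$.*

*(b) For distinct $x_1,\dots,x_l\in\Omega$, the map $g\mapsto(T_{x_i}g)_i$ is onto $\mathbb Q^l$. Hence $\dim E_x=5$, and the sum $E_{x_1}+\dots+E_{x_l}$ is direct.*

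*(c) Every $\xi\in Q$ is a limit in measure of fields $e(v_{g_n})$ with $g_n\in L^2(\Gamma_C;\mathbb R^3)$.*

*Proof.* (a) Let $\mathcal J$ be the space of Taylor polynomials of order $m$ at $x$ of the fields $v_g$. It is finite dimensional, so by Lemma 5.1 it contains the Taylor polynomial of every solution defined near $x$. Let $\mathcal P_i$ be the space of homogeneous polynomial solutions of (2.3) of degree $i$.

For $P\in\mathcal P_0\oplus\dots\oplus\mathcal P_m$, solve the system with coefficients $\kappa(x+rh)$, $\tau(x+rh)$ in the unit ball, with boundary values $P$. As $r\to0$, the solution tends to $P$ in $H^1$, hence in $C^m$ near the origin. For small $r$, its Taylor polynomial thus depends injectively on $P$. Scaling back, we get $\dim\mathcal J\ge\sum_{i\le m}\dim\mathcal P_i$.

Let $\mathcal J_i$ consist of the terms of degree $i$ of those elements of $\mathcal J$ that have no terms of lower degree. Then $\mathcal J_i\subset\mathcal P_i$ and $\sum_i\dim\mathcal J_i=\dim\mathcal J$. Hence $\mathcal J_i=\mathcal P_i$ for all $i\le m$.

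(b) By (a) with linear $P$, each $T_x$ is onto. Lemma 5.1, applied to small balls around the $x_i$, shows that the joint map has dense range. It is therefore onto.

(c) We may assume that $\xi$ is continuous. Let $\epsilon>0$. By (b), each point is the center of arbitrarily small balls on which some solution $w$ satisfies $|e(w)-\xi|<\epsilon$. By Vitali's theorem, finitely many such balls with disjoint closures in $\Omega$ cover $\Omega$ up to measure $\epsilon$. Apply Lemma 5.1 with $U=\Omega$. □

We will only have access to deviatoric strains. The next two lemmas deal with the missing trace.

**Lemma 5.3.** *Fix $x\in\Omega$. For all $m\ge1$, with at most one exception, the following holds. If $v$ is a solution near $x$ and $e(v)(x+h)=M(h)+O(|h|^{m+1})$ with $M$ a homogeneous polynomial of degree $m$, then $M=e(P)$ for a homogeneous polynomial solution $P$ of (2.3) of degree $m+1$.*

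*Proof.* Let $m_*\le\infty$ be the supremum of the vanishing orders of $e(w)$ at $x$, taken over all solutions $w$ near $x$ with $\operatorname{div}w(x)\ne0$. Let $m\ne m_*$. If $\operatorname{div}v(x)\neq0$, then $m<m_*$, and subtracting a multiple of a suitable $w$ makes $\operatorname{div}v(x)$ zero without changing $M$. So we may assume $\operatorname{div}v(x)=0$.

Now (2.2) gives $\operatorname{div}v=O(|h|^m)$, hence $\varepsilon(v)=O(|h|^m)$. Up to a rigid motion, $v(x+h)=P(h)+O(|h|^{m+2})$ with $P$ homogeneous of degree $m+1$. This $P$ solves (2.3), and $e(P)=M$. □

**Lemma 5.4.** *Let $v_n$ be solutions in a ball $B\subset\Omega$ such that $e(v_n)$ is bounded in $L^1(B)$. Then there is a solution $v$ in $B$ such that $e(v_n)\to e(v)$ locally uniformly along a subsequence.*

The last lemma distinguishes the loaded patch from the interior.

**Lemma 5.5.** *If $y_n\in\Omega$ and $y_n\to z\in\Gamma_C$, there are $\ell_n\in E_{y_n}$ with $\|\ell_n\|_{X^*}=1$ and $\ell_n(g)\to0$ for every $g\in X$.*

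These two lemmas are proved in Appendices A and B.

## 6. A correspondence between the two bodies.

In this section and the next, two materials satisfying (4.6) are given. We fix a dense sequence $(g_j)$ in $X$ and consider

$$\mathcal R:=\{(x,y)\in\Omega\times\Omega:E_x=E'_y\}.$$

The operators $T_x$ and $T_y'$ are norm continuous and have constant rank, so $\mathcal R$ is closed in $\Omega\times\Omega$. By Lemma 5.2(b), it is the graph of a bijection $\Phi:\Omega_0\to\Omega_0'$ between two subsets of $\Omega$, which so far might be empty. Preimages of compact subsets of $\Omega$ are closed in $\Omega$, so $\Phi$ is a Borel map. For $x\in\Omega_0$ there is a unique invertible linear map $R(x)$ of $\mathbb Q$ with

$$T_x=R(x)\,T'_{\Phi(x)}. \tag{6.1}$$

If $x_n\to x\in\Omega$, every sequence of unit vectors $\ell_n\in E_{x_n}$ has a norm convergent subsequence. Lemma 5.5 therefore gives

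$$\text{no sequence in }\mathcal R\text{ converges to a point of }\Omega\times\Gamma_C. \tag{6.2}$$

**Proposition 6.1.** *The sets $\Omega_0$ and $\Omega_0'$ have full measure in $\Omega$. For all Borel sets $D\subset\Omega$ and all $g\in X$,*

$$\int_{\Phi^{-1}(D)}\omega(x)\,|T_xg|\,dx=\int_D\omega'(y)\,|T'_yg|\,dy. \tag{6.3}$$

*Proof.* **Step 1. Equimeasurability.** Equip the unit sphere $\mathcal S$ of $\mathbb Q$ with the rotation invariant measure for which $\int_{\mathcal S}|\theta:q|\,d\theta=|q|$. Fix $g\in X$. On the open set $Z_g:=\{(x,\theta)\in\Omega\times\mathcal S\mid\theta:T_xg\ne0\}$ define a finite measure and a continuous map into $\mathbb R^{\mathbb N}$ by

$$d\mathfrak m:=\omega(x)\,|\theta:T_xg|\,dx\,d\theta,\qquad \rho(x,\theta):=\Big(\frac{\theta:T_xg_j}{\theta:T_xg}\Big)_{j\in\mathbb N}.$$

For a finitely supported real sequence $c$ and $t\in\mathbb R$,

$$F\Big(\sum_jc_jg_j-tg\Big)=\int_{Z_g}|c\cdot\rho-t|\,d\mathfrak m+C,$$

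where $C$ is the contribution of the complement of $Z_g$ and does not depend on $t$. The second distributional derivative in $t$ is twice the image of $\mathfrak m$ under $c\cdot\rho$. Since $F=F'$, these image measures agree for the two materials, for every $c$. By the Cramér–Wold theorem,

$$\rho_\#\mathfrak m=\rho'_\#\mathfrak m'\quad\text{on }\mathbb R^{\mathbb N}. \tag{6.4}$$

Two points have the same image under $\rho$ or $\rho'$ exactly if their functionals are proportional.

**Step 2. Full measure.** The set $\rho'(Z_g')$ is $\sigma$-compact and carries the measure (6.4). Hence $\theta:T_x\in\bigcup_yE'_y$ for almost all $(x,\theta)\in Z_g$. The sets $Z_{g_j}$ cover $\Omega\times\mathcal S$. So for almost every $x$, almost every vector of $E_x$ lies in $\bigcup_yE_y'$.

By Lemma 5.2(b), at most five of the spaces $E'_y$ meet $E_x$ nontrivially. A finite union of proper subspaces is a null set, so one of these spaces contains $E_x$. It equals $E_x$ by dimension. Thus $\Omega_0$ has full measure, and by symmetry so has $\Omega_0'$.

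**Step 3. The identity (6.3).** For compact $D$, the set $Y:=\rho'(Z_g'\cap(D\times\mathcal S))$ is $\sigma$-compact. Its preimage under $\rho'$ is $Z'_g\cap(D\times\mathcal S)$, because distinct spaces $E_y'$ intersect trivially. Its preimage under $\rho$, intersected with $\Omega_0\times\mathcal S$, is $Z_g\cap(\Phi^{-1}(D)\times\mathcal S)$. Evaluating (6.4) on $Y$ gives (6.3) for compact $D$. Both sides are finite Borel measures in $D$, so (6.3) holds in general. □

The continuity of $\Phi$ is not automatic, since nearby points might be sent towards the rough, unobserved part of the boundary. We exclude this by using Runge approximation in one body and unique continuation in the other.

**Proposition 6.2.** *The sets $\Omega_0$ and $\Omega'_0$ are open, $\Phi$ is a $C^\infty$ diffeomorphism, and $R$ is smooth. Each $R(x)$ is a nonzero multiple of an isometry of $\mathbb Q$.*

*Proof.* Fix $x\in\Omega_0$ and put $y=\Phi(x)$.

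**Step 1. Openness and continuity.** Let $B'$ be any ball around $y$ with closure in $\Omega$. Join $B'$ by a tube to a small boundary cylinder at a point of $\Gamma_C$. This gives a set $U\supset\overline{B'}$ as in Lemma 5.1 with $\overline U\cap\Gamma\subset\Gamma_C$. There is a ball $B\subset\Omega$ around $x$ such that

$$\Phi(B\cap\Omega_0)\subset B'\cup(\Omega\setminus U). \tag{6.5}$$

Otherwise there would be $x_n\to x$ with $\Phi(x_n)\to y_*\in\overline U\setminus B'$. By (6.2) we would have $y_*\in\Omega$, and the closedness of $\mathcal R$ would give $y_*=y$, a contradiction.

The set $N:=B\setminus\Phi^{-1}(\overline{B'})$ is open. Suppose that it is not empty. Given $\theta\in\mathbb Q$, Lemmas 5.1 and 5.2(b) for the second material provide $f_n\in X$ with

$$T'_yf_n\to\theta,\qquad e(v'_{f_n})\text{ bounded in }L^2(B'),\qquad e(v'_{f_n})\to0\text{ in }L^2(\Omega\setminus U).$$

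By (6.3) and (6.5), $e(v_{f_n})$ is bounded in $L^1(B)$ and tends to zero in $L^1(N)$. Lemma 5.4 and (6.1) yield a solution $v^\theta$ in $B$, for the first material, with

$$e(v^\theta)=0\text{ in }N,\qquad e(v^\theta)(x)=R(x)\theta.$$

Let $\theta_1,\dots,\theta_5$ be a basis of $\mathbb Q$. On a ball in $N$, the five fields $v^{\theta_i}$ are conformal Killing fields. By Theorem 3.3(b), a nontrivial combination $\sum_ic_iv^{\theta_i}$ is a rigid motion there. Rigid motions are solutions, so by Theorem 3.2 this combination is a rigid motion in all of $B$. This gives $R(x)\sum_ic_i\theta_i=0$, which is impossible.

Hence $B\subset\Omega_0$ and $\Phi(B)\subset\overline{B'}$. Thus $\Omega_0$ is open and $\Phi$ is continuous.

**Step 2. Smoothness.** Let $L:\mathbb Q\to X$ be a linear right inverse of $T'_y$. By Lemma 5.2(a), choose $g$ with $v'_g(y+h)=\nabla(h_1h_2h_3)+O(|h|^3)$. For $\tilde x$ near $x$ and $\tilde y$ near $y$ define the smooth maps

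$$\alpha(\tilde x):=(T_{\tilde x}L)^{-1}T_{\tilde x}g,\qquad \alpha'(\tilde y):=(T'_{\tilde y}L)^{-1}T'_{\tilde y}g.$$

The derivative of $\alpha'$ at $y$ is $h\mapsto\nabla^2(h_1h_2h_3)$, which is injective. By (6.1), $\alpha=\alpha'\circ\Phi$. Since $\Phi$ is continuous and $\alpha'$ is an immersion near $y$, the map $\Phi$ is smooth near $x$. So is $R(\tilde x)=(T_{\tilde x}L)(T'_{\Phi(\tilde x)}L)^{-1}$. Exchanging the materials shows that $\Omega_0'$ is open and $\Phi^{-1}$ is smooth.

**Step 3. The map $R$.** A change of variables in (6.3) gives, for almost all $x$ and all $j$,

$$\omega(x)\,|T_xg_j|=\omega'(\Phi(x))\,|\det D\Phi(x)|\,|T'_{\Phi(x)}g_j|.$$

The vectors $T'_{\Phi(x)}g_j$ are dense in $\mathbb Q$. Hence the invertible map $R(x)$ is a multiple of an isometry for almost all $x$, and by continuity for all $x\in\Omega_0$. □

## 7. Rigidity of the correspondence.

We denote by $\Phi^*v:=(D\Phi)^{-1}\,v\circ\Phi$ the pullback of a vector field.

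**Proposition 7.1.** *On each connected component of $\Omega_0$, the map $\Phi$ is a Möbius transformation. Moreover, there is a constant $c\neq0$ such that $v_g-c\,\Phi^*v_g'$ is a conformal Killing field on that component for every $g\in X$.*

*Proof.* Fix $x\in\Omega_0$ and put $y=\Phi(x)$ and $J=D\Phi(x)$. We extend all linear relations to complex $g$.

**Step 1. Conformality.** Choose $m\ge3$ which is not exceptional at $x$ in Lemma 5.3. Let $\zeta\in\mathbb C^3\setminus\{0\}$ with $\zeta\cdot\zeta=0$. The field $\zeta(\zeta\cdot h)^{m+1}/(m+1)$ is harmonic and divergence free, so it solves every frozen system. By Lemma 5.2(a), it is the leading term of some $v'_g$ at $y$. With $\eta:=J^\top\zeta$, equation (6.1) gives

$$e(v_g)(x+h)=(\eta\cdot h)^m\,R(x)(\zeta\otimes\zeta)+O(|h|^{m+1}).$$

By Lemma 5.3, the leading term is $e(P)$ for a homogeneous solution $P\ne0$ of (2.3).

If $d\in\mathbb C^3$ and $d\cdot\eta=0$, then $e(\partial_dP)=0$. Since $\partial_dP$ is homogeneous of degree $m\geq 3$, it vanishes by Theorem 3.3(b). Therefore $P=w\,(\eta\cdot h)^{m+1}/(m+1)$ with $w\in\mathbb C^3\setminus\{0\}$, and (2.3) becomes

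$$\tau(\eta\cdot\eta)\,w+\big(\kappa+\tfrac13\tau\big)(\eta\cdot w)\,\eta=0.$$

Multiplication by $\eta$ gives $(\eta\cdot\eta)(\eta\cdot w)=0$. If one of these factors vanishes, the equation shows that the other does too. Thus

$$\eta\cdot\eta=0,\qquad R(x)(\zeta\otimes\zeta)=\eta\odot w,\qquad \eta\cdot w=0. \tag{7.1}$$

Taking real and imaginary parts, we see that $J^\top$ maps orthonormal pairs to orthogonal pairs of equal length. Hence $D\Phi=\lambda O$ with $\lambda>0$ and $O$ orthogonal. The first assertion follows from Theorem 3.3(a).

**Step 2. The form of $R$.** Put $\hat Rq:=O\,(R(x)q)\,O^\top$, where $O=O(x)$. By Proposition 6.2, $\hat R$ is $c_0$ times an isometry for some $c_0>0$. For real $t$ let

$$\zeta(t):=\big(1-t^2,\;i(1+t^2),\;2t\big),\qquad \gamma(t):=\zeta(t)\otimes\zeta(t).$$

Then $\zeta(r)\cdot\zeta(t)=-2(r-t)^2$ and $\gamma(r):\gamma(t)=4(r-t)^4$. The polynomials $t\mapsto(r-t)^4$ span a space of dimension five, so the matrices $\gamma(r)$ span the complexification of $\mathbb Q$.

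The vectors orthogonal to $\zeta(t)$ are spanned by $\zeta(t)$ and $\dot\zeta(t)$. Thus (7.1) gives $\hat R\gamma=\alpha_0\gamma+\alpha_1\dot\gamma$. The functions $\alpha_0,\alpha_1$ are continuous, because $\gamma$ and $\dot\gamma$ are linearly independent. The isometry property reads

$$\big(\alpha_0(r)+\alpha_1(r)\partial_r\big)\big(\alpha_0(t)+\alpha_1(t)\partial_t\big)(r-t)^4=c_0^2\,(r-t)^4.$$

Dividing by $(r-t)^2$ and letting $r\to t$ yields $-12\,\alpha_1(t)^2=0$. Then $\alpha_0(r)\alpha_0(t)=c_0^2$, so $\hat R$ is $c_0$ or $-c_0$ times the identity. Consequently,

$$R(x)q=c(x)\,O(x)^\top q\,O(x)$$

with a smooth real function $c$ without zeros.

Pulling back the Lie derivative of the Euclidean metric along $v$ by the conformal map $\Phi$ gives

$$\varepsilon(\Phi^*v)=O^\top(\varepsilon(v)\circ\Phi)\,O-(\Phi^*v\cdot\nabla\log\lambda)\,I. \tag{7.2}$$

Taking trace-free parts and using (6.1), we obtain

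$$e(v_g)=c\;e(\Phi^*v'_g)\quad\text{in }\Omega_0. \tag{7.3}$$

**Step 3. The function $c$ is locally constant.** Write $c(x)/c(x+h)=1+d\cdot h+O(|h|^2)$, and choose orthonormal coordinates with $d_3=0$. Let $n$ be the third unit vector and $\pi(h):=\operatorname{Re}(h_1+ih_2)^3$. By Lemma 5.2(a) there is $g$ with $v_g(x+h)=\pi(h)\,n+O(|h|^4)$. By (7.3), the quartic Taylor term $P$ of $c(x)\Phi^*v_g'-v_g$ at $x$ satisfies

$$e(P)=(d\cdot h)\,\nabla\pi\odot n.$$

The right-hand side does not depend on $h_3$. So $\partial_3P$ is a homogeneous cubic conformal Killing field, and it vanishes. It follows that $\partial_iP_3=(d\cdot h)\,\partial_i\pi$ for $i=1,2$. Equality of the mixed derivatives gives $d_1\partial_2\pi=d_2\partial_1\pi$, hence $d=0$. Thus $\nabla c=0$, and the second assertion follows from (7.3). □

**Proposition 7.2.** *We have $\Omega_0=\Omega$ and $\Phi=\mathrm{id}$. Moreover, $\kappa=\kappa'$, $\tau=\tau'$ and $\omega=\omega'$.*

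*Proof.* **Step 1. There is only one component.** Let $A$ be a component of $\Omega_0$, on which $\Phi$ equals the Möbius transformation $\psi$. Since $\psi(A)$ is bounded, $\psi$ is a diffeomorphism near $\overline A$. Points of $\partial A\cap\Omega$ do not belong to $\Omega_0$. The closedness of $\mathcal R$ and (6.2) therefore imply

$$\psi(\partial A\cap\Omega)\subset\Gamma\setminus\Gamma_C. \tag{7.4}$$

Suppose that there is $x\in\partial A\cap\Omega$. Choose an open neighborhood $N$ of $\psi(x)$ such that $N\cap\Omega$ is connected and $\psi^{-1}(N)\subset\Omega$. The connected set $\psi^{-1}(N\cap\Omega)$ meets $A$, and by (7.4) it does not meet $\partial A$. So it lies in $A$. It follows that $\psi^{-1}(N\cap\Gamma)\subset\partial A\cap\Omega$, and (7.4) gives $N\cap\Gamma_C=\emptyset$.

By Proposition 7.1, every $v'_g$ extends smoothly from $N\cap\Omega$ to $N$. At a point $z\in N\cap\Gamma$, its deviatoric strain is the image of $T_{\psi^{-1}(z)}g$ under an invertible map that does not depend on $g$. The matrices $e(v'_{g_j})(z)$ are therefore dense in $\mathbb Q$.

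On the other hand, the homogeneous boundary conditions hold classically at almost every $z\in N\cap\Gamma$, simultaneously for all $j$. Let $\nu$ be the normal at such a point, and let $t_1,t_2$ be orthonormal tangents. Almost everywhere on $N\cap\Gamma_D$ the tangential derivatives vanish, so $t_1\cdot e(v'_{g_j})\,t_2=0$. Almost everywhere on the rest of $N\cap\Gamma$ the traction vanishes, so $t_1\cdot e(v'_{g_j})\,\nu=0$. Either relation contradicts the density.

Hence $A=\Omega$. By symmetry $\Omega_0'=\Omega$, so $\psi(\Omega)=\Omega$.

**Step 2. The map $\psi$ is the identity.** Let $z\in\Gamma_C$. Choose $f_n\in L^2(\Gamma_C;\mathbb R^3)$ supported in $B(z,1/n)$ with $\|f_n\|_{V^*}=1$. The fields vanishing near $z$ are dense in $V$, so $f_n\rightharpoonup0$ in $V^*$. Thus $v_{f_n}$ and $v'_{f_n}$ tend to zero weakly in $V$ and strongly in $L^2$, while their norms in $V$ stay bounded away from zero.

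Test the equation for $v_{f_n}$ with $\chi^2v_{f_n}$, where $\chi$ is smooth and vanishes near $z$. This shows that $\varepsilon(v_{f_n})\to0$ in $L^2$ outside every neighborhood of $z$. The same holds for $\varepsilon(v'_{f_n})$. By (7.2), $\varepsilon(\psi^*v'_{f_n})\to0$ outside every neighborhood of $\psi^{-1}(z)$. The conformal Killing fields $v_{f_n}-c\,\psi^*v'_{f_n}$ tend to zero in $L^2$, hence in $H^1$. If $\psi^{-1}(z)\ne z$, we conclude that $\varepsilon(v_{f_n})\to0$ in $L^2(\Omega)$, contrary to Korn's inequality. So $\psi$ fixes $\Gamma_C$ pointwise.

Conjugate $\psi$ so that two of its fixed points become $0$ and $\infty$. It is then a linear conformal map whose fixed space has dimension at least two. Therefore $\psi$ is either the identity or the reflection in a sphere or plane containing $\Gamma_C$. A reflection would exchange the two sides of $\Gamma_C$, which is incompatible with $\psi(\Omega)=\Omega$.

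**Step 3. The displacements agree.** The conformal Killing field $v:=v_g-c\,v_g'$ vanishes on $\Gamma_D$. Hence $\nabla v$ has rank at most one almost everywhere on $\Gamma_D$. A nonzero sum of a scalar and a skew-symmetric matrix has rank at least two, so $\nabla v=0$ at these points. Taking two of them, with difference $h\neq0$, we obtain $d\cdot h=0$ and $d\times h=0$ for the vector $d$ in (3.1). Thus $d=0$, and then $v=0$. The first identity in (4.6) now gives $c=1$. So $v_g=v_g'$ for all $g\in X$.

**Step 4. The coefficients agree.** Fix $x\in\Omega$. The field

$$P(h)=\Big(\tau(x)h_1^2-\big(\kappa(x)+\tfrac43\tau(x)\big)h_2^2,\;0,\;0\Big)$$

solves (2.3), and $\nabla\operatorname{div}P\ne0$. It is the leading term of some $v_g=v'_g$, so it also solves the frozen system of the second material. This forces $\kappa/\tau=\kappa'/\tau'$ at $x$.

Hence $\mathbb D'=\vartheta\,\mathbb D$ with $\vartheta=\tau'/\tau$, and the two tangent systems give $(\mathbb D\varepsilon(v_g))\nabla\vartheta=0$. By Lemma 5.2(a), $\mathbb D\varepsilon(v_g)$ can be made equal to $I$ at any given point. So $\vartheta$ is constant, and $v_g=v_g'$ implies $\vartheta=1$. Finally, (6.3) with $\Phi=\mathrm{id}$ and $T_x=T'_x$ gives $\omega=\omega'$ almost everywhere. □

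## 8. Recovery of the elastic shear modulus.

The asymptotes have determined three of the four unknown functions. The fourth is contained in the remainder in (4.5). By Lemma 5.2(c), boundary loads generate every field $\xi$ as a limit in measure. The approximating strains may be very large on small sets, but the pointwise bound $|s|\le\omega$ makes these sets harmless.

**Lemma 8.1.** *Let $\xi_n,\xi\in Q$ with $\xi_n\to\xi$ in measure, and write $s_n=s_{\xi_n}$, $s=s_\xi$. Then $s_n(t)\to s(t)$ in $Q$ for all $t>0$. Moreover, $\Psi_{\xi_n}(s_n(\cdot))\to\Psi_\xi(s(\cdot))$. This convergence holds pointwise on $(0,\infty)$ in the static model, and in $L^1(0,T)$ for every $T$ in the quasistatic model.*

*Proof.* Choose sets $D_n$ with $|D_n|\to0$ such that the supremum of $|\xi_n-\xi|$ over $\Omega\setminus D_n$ tends to zero. Define $q_n(t)\in K$ by

$$q_n:=s\ \text{ on }\Omega\setminus D_n,\qquad q_n:=\omega\,\xi_n/|\xi_n|\ \text{ on }D_n,$$

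with the value zero at points of $D_n$ where $\xi_n=0$. Put $z_n:=s_n-q_n$. Then $|z_n|\le2\omega$ and

$$r_n:=-(\xi_n,z_n)_{D_n}=\int_{D_n}\big(\omega|\xi_n|-\xi_n:s_n\big)\,dx\ge0.$$

Consider first (4.3b). Test the inequality for $s_n$ with $q_n$ on $\Omega$, and the inequality for $s$ with $s_n$ on $\Omega\setminus D_n$. Adding the results gives

$$(\mathcal A\dot z_n,z_n)+r_n\le(\xi_n-\xi,z_n)_{\Omega\setminus D_n}+(\mathcal A(\dot s-\dot q_n),z_n)-(\mathcal A\dot s,z_n)_{D_n}.$$

The field $\dot s-\dot q_n$ equals $\dot s$ on $D_n$ and vanishes elsewhere. By dominated convergence, the right-hand side tends to zero in $L^1(0,T)$. Also $\|z_n(0)\|_Q\le C|D_n|^{1/2}$. Integration in time shows that $z_n\to0$ in $C([0,T];Q)$ and $r_n\to0$ in $L^1(0,T)$.

For (4.3a), the same tests give

$$(\mathcal Az_n,z_n)+t\,r_n\le t\,(\xi_n-\xi,z_n)_{\Omega\setminus D_n}+(\mathcal A(s-q_n),z_n)-(\mathcal As,z_n)_{D_n}\to0.$$

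In both cases $s_n\to s$. The remaining assertion follows from

$$\Psi_{\xi_n}(s_n)=r_n+\int_{\Omega\setminus D_n}\big(\omega|\xi_n|-\xi_n:s_n\big)\,dx.\qquad\square$$

**Proof of Theorem 1.1.** Propositions 4.1 and 7.2 give $\kappa=\kappa'$, $\tau=\tau'$ and $\omega=\omega'$. In particular, $v_g$, $G$, $K$ and $\Psi_\xi$ are the same for both materials. By (4.5),

$$\Psi_\xi(s_\xi(t))=\Psi_\xi(s'_\xi(t))\quad\text{for all }t>0$$

whenever $\xi=e(v_g)$ with $g\in L^2(\Gamma_C;\mathbb R^3)$. Lemmas 5.2(c) and 8.1, together with continuity in $t$, extend this identity to all $\xi\in Q$. Thus

$$(\xi,s_\xi(t))=(\xi,s'_\xi(t))\quad\text{for all }\xi\in Q\text{ and }t>0. \tag{8.1}$$

Suppose that $\mathcal A^{-1}\xi$ is essentially bounded. Since $\omega$ has a positive lower bound, we then have $s_\xi(t)=t\mathcal A^{-1}\xi$ for small $t$, in both models. Such $\xi$ are dense in $Q$. By (4.4), $s_\xi(t)/t\to\mathcal A^{-1}\xi$ as $t\to0$ for every $\xi\in Q$. The same holds for the second material, so (8.1) yields

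$$(\xi,\mathcal A^{-1}\xi)=(\xi,(\mathcal A')^{-1}\xi)\quad\text{for all }\xi\in Q.$$

Both operators are symmetric, hence $\mathcal A=\mathcal A'$. Now (4.1) gives $\mu=\mu'$. By (2.1),

$$\beta=1-\tau/\mu,\qquad k=2\tau/\beta,\qquad \sigma_0=\omega/\beta,$$

so $k=k'$ and $\sigma_0=\sigma_0'$. □

**Proof of Corollary 1.2.** Put $s:=\omega\,p_d/|p_d|$, with $s=0$ where $p_d=0$, and $\xi:=\mathcal As+p_d/\beta$. Then $s$ solves (4.3a) with $t=1$. By Lemma 5.2(c), there are tractions $g_n$ with $\xi_n:=e(v_{g_n})\to\xi$ in measure. By (4.2) and Lemma 8.1, their plastic strains $\beta(\xi_n-\mathcal As_{\xi_n}(1))$ converge in measure to $\beta(\xi-\mathcal As)=p_d$. □

## Appendix A. Proof of Lemma 5.4.

Fix $\varphi\in C_c^\infty(B)$ with integral one, and put $c_n:=(\kappa\operatorname{div}v_n,\varphi)_B$. By (2.2), the gradients of $\kappa\operatorname{div}v_n$ are bounded as distributions. Hence so are the functions $\kappa\operatorname{div}v_n-c_n$ and the strains $\varepsilon(v_n)/(1+|c_n|)$. The second derivatives of a field are combinations of first derivatives of its strain. After subtracting rigid motions, the solutions $v_n/(1+|c_n|)$ are therefore bounded as distributions, and thus locally bounded in every $C^m$.

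If $(c_n)$ has a bounded subsequence, the assertion follows. Otherwise a subsequence of $v_n/(1+|c_n|)$ converges to a solution $v_*$ with $e(v_*)=0$ and $(\kappa\operatorname{div}v_*,\varphi)_B=\pm1$. Subtracting multiples of $v_*$ from $v_n$ leaves $e(v_n)$ unchanged and makes $c_n=0$. This reduces the proof to the first case. □

## Appendix B. Proof of Lemma 5.5.

Let $r_n:=\operatorname{dist}(y_n,\Gamma)$. The coefficients are smooth on $\overline\Omega$, so every solution $v\in V$ satisfies

$$|\nabla v|+r_n|\nabla^2v|\le C\,r_n^{-3/2}\,\|\nabla v\|_{L^2(B(y_n,r_n))}\quad\text{in }B(y_n,r_n/2), \tag{B.1}$$

with $C$ independent of $n$. In particular, $r_n^{3/2}T_{y_n}g\to0$ for every fixed $g\in X$. It suffices to prove

$$\liminf_{n\to\infty}r_n^{3/2}\,\|T_{y_n}\|>0. \tag{B.2}$$

Indeed, we can then take $\ell_n=\theta_n:T_{y_n}/\|T_{y_n}\|$, where the unit matrix $\theta_n\in\mathbb Q$ realizes the norm of the adjoint of $T_{y_n}$.

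Since $\Gamma$ is Lipschitz, there are points $y_n^*$ with $\operatorname{dist}(y_n^*,\Omega)\ge r_n/C$ and $|y_n^*-y_n|\le Cr_n$. Define

$$w_n(x):=r_n^{3/2}\,\nabla|x-y_n^*|^{-1}.$$

These fields are bounded in $H^1(\Omega)$ and tend to zero in $C^1$ away from $z$. They are harmonic and divergence free, so $\operatorname{div}(\mathbb D(z)\varepsilon(w_n))=0$ in $\Omega$.

Let $\chi$ be a smooth cutoff which equals one near $z$ and satisfies $\operatorname{supp}\chi\cap\Gamma\subset\Gamma_C$. For $\varphi\in V_0$ we have $\chi\varphi\in H^1_0(\Omega)$. The continuity of $\mathbb D$ at $z$ and the decay of $w_n$ away from $z$ give, uniformly in $\varphi\in V_0$,

$$b(\chi w_n,\varphi)=(\mathbb D(z)\varepsilon(w_n),\varepsilon(\chi\varphi))+o(1)\|\varphi\|_V=o(1)\|\varphi\|_V.$$

So the $b$-orthogonal projection $\varphi_n$ of $\chi w_n$ onto $V_0$ tends to zero in $V$. The functionals $f_n:=b(\chi w_n-\varphi_n,\cdot)$ annihilate $V_0$. They form a bounded sequence in $X$, and $v_{f_n}=\chi w_n-\varphi_n$.

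Consider the field $r_n^{3/2}\,e(v_{f_n}-w_n)$ on $B(y_n,r_n/2)$. Its mean square tends to zero. By (B.1) and the formula for $w_n$, its Lipschitz constant is at most $C/r_n$. Hence its value at $y_n$ tends to zero. On the other hand,

$$r_n^{3/2}\,|e(w_n)(y_n)|=\sqrt6\;r_n^3\,|y_n-y_n^*|^{-3}\ge\sqrt6\,C^{-3}.$$

This proves (B.2). □
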